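# Optimal Paths of the Multisector "AK Model" Can Compute: Convergence to Balanced Growth from a Given Stock Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time multisector AK model of Freni, Gozzi and Salvadori, with equal depreciation of used and idle capital, in the parameter range where the steady state produces every commodity. For any counter machine we construct a positive rational input matrix, arbitrarily close to rank one, whose optimal paths execute the machine. The steady state is locally exponentially stable. If the machine halts on the input coded in the initial stock, the optimal path converges to balanced growth. If it does not halt, the path stays away from the steady state and consumption grows at a strictly higher rate. Hence, for one fixed economy, no algorithm decides from the initial stock whether the optimal path converges, and none computes its long-run growth rate. The matrix depends on preferences, but the number of commodities does not.

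**Key words:** Endogenous growth, AK model, turnpike, von Neumann growth model, optimal control with mixed constraints, undecidability.

## 1 Introduction

In the one-sector AK model the optimal path is balanced from the start, and its growth rate is given by a one-line formula. Freni, Gozzi and Salvadori [9] extended the model to $n$ commodities, with one linear process for each commodity, one consumption good and isoelastic utility. They obtained existence, optimality conditions and a classification of the price supported steady states. The existence and duality theory was extended in [10, 8]. The main reason given in [9, Section 6] for studying steady states is the prospect of proving that optimal paths converge to them. That question is left open there.

This paper shows that, for a given initial stock, the question has no algorithmic answer. We assume equal depreciation of used and idle capital, a rational Frobenius root, and a discount rate in the first of the three ranges of [9]. For all such parameters we obtain:

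- a positive input matrix whose optimal paths execute a prescribed counter machine;
- a locally stable steady state that coexists with open sets of optimal paths that never approach it;
- the undecidability of convergence and the uncomputability of the long-run growth rate.

For some of these parameters it is even undecidable whether optimal consumption remains bounded or grows exponentially.

Turnpike theorems for discrete-time linear models are given in [2, 7, 14]; see [17] for a survey. In the opposite direction, Benhabib and Nishimura [3] obtained optimal cycles, and Nishimura and Yano [20] obtained chaos in a discrete-time two-sector model with fixed coefficients and labour. Boldrin and Montrucchio [4] showed that any $C^2$ map of a compact convex set is an optimal policy if the discount factor and a nonlinear return function may be chosen. Here preferences are given, there is no primary factor, and only a positive matrix may be chosen.

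Undecidability is known for general dynamical systems [19], basins of attraction of sinks [12], learning in games [1], Lyapunov stability [15] and receding-horizon control [16]. For earlier undecidability results in economics, see [6]. To our knowledge, none of these results covers infinite-horizon optimal growth with a linear technology.

Three ideas are borrowed. Updating two copies of a register in alternation goes back to Branicky [5]. Updating by translations, so that summable errors are harmless, is also used by Korda [15]. A clock whose stages become longer and longer is the familiar behaviour near a heteroclinic cycle [13]. The work here is to build these devices from nonnegativity constraints, to compare signals that tend to zero, and to prove that the resulting path is optimal for an agent with perfect foresight.

The paper is organized as follows.

- Section 2 describes the model, and Section 3 states the results.
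- Section 4 constructs the technology and a family of admissible paths.
- Section 5 shows that one of these paths is optimal, proves the main theorem and interprets it.
- Appendices A, B and C contain the estimates on quantities, the simulation, and the construction of prices.

## 2 The Model

### 2.1 The optimal control problem

There are $n$ commodities, and commodity 1 is consumed. Row $i$ of the nonnegative matrix $A$ lists the stocks needed to produce commodity $i$ at unit rate. Put $B=A^T$. A locally integrable strategy $(x,c)$ is *admissible* from the stock $\bar s$ if

$$\dot s=x-\delta s-c\,\mathbf e_1,\qquad s(0)=\bar s,\qquad x\ge0,\quad c\ge0,\quad z:=s-Bx\ge0. \tag{1}$$

Thus $z$ is idle capital. The problem is to maximize $\int_0^\infty e^{-\rho t}u_\sigma(c(t))\,dt$, where $u_\sigma(c)=c^{1-\sigma}/(1-\sigma)$ for $\sigma\neq1$ and $u_1(c)=\log c$.

### 2.2 Main assumptions

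**Assumption 2.1** *Used and idle capital depreciate at the same rate $\delta\ge0$.*

This is the case $\delta_{\mathbf x}=\delta_{\mathbf z}$ of [9], and it is already built into (1).

**Assumption 2.2** *We are given $\sigma>0$, $\rho\in\mathbb R$ and a rational number $r>0$ such that $r\ge\delta$ and*

$$(r-\delta)(1-\sigma)<\rho<r-\delta(1-\sigma). \tag{2}$$

Our matrices will be positive, with Frobenius root $1/r$. By [9, Theorem 6.11, case 1] there is then, up to scale, exactly one price supported steady state. Its growth rate and its stock per unit of consumption are

$$g_*=\frac{r-\delta-\rho}{\sigma},\qquad s_*=B\,[I-(g_*+\delta)B]^{-1}\mathbf e_1 .$$

A path *converges to balanced growth* if $s(t)/|s(t)|\to s_*/|s_*|$.

### 2.3 Counter machines

A *counter machine* has finitely many integer counters and finitely many instructions. Instruction $\iota$ adds $d_a(\iota)\in\{-1,0,1\}$ to each counter $a$ and then tests one counter $a(\iota)$. It passes to $\iota^0$ if that counter is zero, and to $\iota^1\ne\iota^0$ otherwise. Either of these may be the label *halt*. On input $\ell\in\mathbb N$, the machine starts at a fixed instruction with $\ell$ in the first counter and zero in the others.

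Every recursively enumerable set is the halting set of such a machine [18]. (An unconditional jump is a test of a spare counter.) In particular, some machine has an undecidable halting set.

## 3 Long-run behaviour of optimal paths

**Theorem 3.1** *For every counter machine $\mathcal M$ there is an integer $n$ with the following property. Let Assumptions 2.1 and 2.2 hold and let $0<\varepsilon<1$. Then there are a positive rational $n\times n$ matrix $A$ with Frobenius root $1/r$, a number $\beta>0$, and a computable sequence of positive rational stocks $\bar s^{\,\ell}$ with neighbourhoods $\mathcal N_\ell$, such that the following statements hold.*

*(i) There is a vector $v>0$ with $Av=v/r$ and $|r a_{ij}/v_i-1|\le\varepsilon$ for all $i,j$.*

*(ii) From every $\bar s$ in a conic neighbourhood of $s_*$ there is a unique optimal strategy. With $\bar c=v\cdot\bar s/v\cdot s_*$ and a constant $C$,*

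$$|e^{-g_*t}s(t)-\bar c s_*|\le Ce^{-\beta t}|\bar s-\bar cs_*| .$$

*(iii) If $\mathcal M$ halts on $\ell$, then from every stock in $\mathcal N_\ell$ there is a unique optimal strategy. From some date on it has $z=0$ and $c(t)=\bar ce^{g_*t}$ for some $\bar c>0$, and $e^{-g_*t}s(t)\to\bar cs_*$. Some capital is idle at a date larger than the number of instructions executed.*

*(iv) If $\mathcal M$ does not halt on $\ell$, then from every stock in $\mathcal N_\ell$ there is a unique optimal strategy, and*

$$\inf_{t\ge0}\left|\frac{s(t)}{|s(t)|}-\frac{s_*}{|s_*|}\right|\ge\beta,\qquad \liminf_{t\to\infty}\frac{\log c(t)}{t}\ge g_*+\beta .$$

**Proof.** See Subsection 5.3. ∎

**Corollary 3.2** *There is an integer $n$ such that, whenever Assumptions 2.1 and 2.2 hold, there are $\beta>0$ and a positive rational $n\times n$ matrix with Frobenius root $1/r$ and a locally stable steady state, for which no algorithm performs any of the following tasks on all positive rational initial stocks:*

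*(i) deciding whether some optimal path converges to balanced growth;*

*(ii) computing $\liminf t^{-1}\log c(t)$ for optimal consumption, with error at most $\beta/3$;*

*(iii) giving a date by which permanent full employment of capital has begun, if it ever begins.*

*If moreover $0<\delta<r$ and $\rho=r-\delta$, no algorithm decides whether optimal consumption is bounded.*

**Proof.** Take a machine with undecidable halting set. Applied to $\bar s^{\,\ell}$, each of these algorithms would decide whether it halts on $\ell$. For the last statement, note that (2) holds and $g_*=0$. ∎

**Remark 3.3** The discount rate may be arbitrarily close to the lower bound in (2), below which no optimum exists. However, $A$ is chosen after $\rho$, so there is no conflict with turnpike theorems that fix the technology first. We do not claim that the construction survives perturbations of $A$, or that convergence from *all* initial stocks is an undecidable property of $A$.

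From now on we take $\delta=0$. This loses nothing: multiplying $s,x,c$ by $e^{\delta t}$ removes depreciation and replaces $\rho$ by $\rho+\delta(1-\sigma)$, up to an additive constant in utility when $\sigma=1$. The steady growth rate becomes $g=g_*+\delta$. In terms of the new $\rho$, we have $g=(r-\rho)/\sigma$, and (2) says that $0<g<r$.

## 4 The technology

### 4.1 Cells and switches

The *nodes* are the pairs $(\iota,f)$, where $\iota$ is an instruction and $f\in\{0,\dots,5\}$ is the *phase*, together with the halting node $(\mathit{halt},0)$. Phases are read modulo 6. For $f<5$, the successor of $(\iota,f)$ is $(\iota,f+1)$. The successors of $(\iota,5)$ are $(\iota^0,0)$ and $(\iota^1,0)$.

A *cell* is a complex coordinate. There is a control cell $X_\xi$ for each node $\xi$. There are also memory cells: a reference $R$, a unit $E$, and two cells $M_a,M_a^*$ for each counter. The *height* of $\xi$ is $10+\log_{100}|X_\xi|$.

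A node of phase $f$ carries the following *assignments*. The halting node carries only those on the first line.

- $X_\xi:=0$ for all nodes $\xi$ of phase $f-1$.
- If $f\ne3$: $X_\xi:=R$ for all nodes $\xi$ of phase $f+3$.
- At $(\iota,3)$: $X_{(\iota^0,0)}:=R$ and $X_{(\iota^1,0)}:=M^*_{a(\iota)}$.
- At $(\iota,0)$: $M_a^*:=M_a+d_a(\iota)E$ for all $a$.
- At $(\iota,2)$: $M_a:=M_a^*$ for all $a$.

A *switch* $b$ consists of an owner node, a level, a target cell, a signal $U_b$ (a linear form in the cells) and a gain $G_b$. Node $\xi$ owns the following switches.

| Name | Level | Target | Signal | Gain |
|---|---|---|---|---|
| amplifier, for each successor $\xi'$ | 0 | $X_{\xi'}$ | $X_{\xi'}$ | $1$ |
| sustainer, unless $\xi$ is halting | 2 | $X_\xi$ | $X_\xi$ | $1$ |
| one for each assignment $Z:=V$ | 4 | $Z$ | $Z-V$ | $-10^4$ |
| limiter | 6 | $X_\xi$ | $X_\xi$ | $-10^4$ |

A switch of level $l$ is *off* when its owner has height at most $l$, and *on* when its owner has height at least $l+1$. Its *pump* is the linear form $H_b=\frac14 100^{10-l}X_\xi$. Thus $|H_b|\le1/4$ when it is off, and $|H_b|\ge25$ when it is on.

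### 4.2 The input matrix

Put $\bar a=100^{10}$ and fix an integer $\Theta\ge3/\varepsilon$. We choose three rational parameters in this order: $\nu\ge\bar a$ large, then $0<\kappa<1/(2\nu)$ small, then $\omega$ large. Put

$$N=\nu\omega,\qquad \lambda=\lambda_0+\mathrm i\omega,\qquad \lambda_0\in\mathbb Q\cap[\,g-\kappa^2/250,\ g-\kappa^2/300\,].$$

The symbols $O$ and $o$ refer to $\omega\to\infty$, uniformly in time and in the path. We write $O_*$ when the implied constant is also independent of $\nu$ and $\kappa$.

The commodities are the following, so that $n$ depends only on $\mathcal M$.

- The consumption good 1 and an auxiliary good 0.
- A set $L$ with two goods for each cell. We identify $\mathbb R^L$ with the complex space of cells.
- A set $J$ of *gates*. Each switch has three gates $j_0,j_1,j_2$. Switches with the same owner and level share their *base gate* $j_0$. All other gates are distinct.

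Let $\mathbf e_b$ be the coordinate vector of the target of $b$. Define real-linear maps $\Lambda:\mathbb R^L\to\mathbb R^J$ and $\Gamma:\mathbb R^J\to\mathbb R^L$ by

$$\Lambda_{j_0}=\operatorname{Re}H_b,\qquad \Lambda_{j_1}=\operatorname{Re}H_b+\kappa\operatorname{Re}U_b,\qquad \Lambda_{j_2}=\operatorname{Re}H_b+\kappa\operatorname{Im}U_b,$$

$$\Gamma z=\kappa\sum_bG_b\,[(z_{j_0}-z_{j_1})+\mathrm i(z_{j_0}-z_{j_2})]\,\mathbf e_b .$$

Let $v$ have components $v_1=1/3$, $v_J=\Theta r/N$ on each gate, and $v_L=1/(100|L|)$ on each good of $L$. Choose $v_0$ so that the components sum to one. Then $v_0\ge1/2$ for large $\omega$.

For $x\in\mathbb R^n$ write $\tilde x=(x_i-x_0)_{i\ne0}$, and let $v^\circ=(v_i)_{i\neq0}$. Then $v\cdot x=x_0+v^\circ\cdot\tilde x$. Put $\hat y=\lambda^{-1}(\tilde x_L-\lambda^{-1}\Gamma\tilde x_J)$ and define $\tilde B$ by

$$(\tilde B\tilde x)_1=-\frac{\tilde x_1}{\omega},\qquad (\tilde B\tilde x)_J=\Lambda\hat y-\frac{\tilde x_J}{N},\qquad (\tilde B\tilde x)_L=\hat y+\lambda^{-1}\Gamma(\tilde B\tilde x)_J . \tag{3}$$

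Finally, define $B=A^T$ by

$$v\cdot Bx=v\cdot x/r,\qquad \widetilde{Bx}=\tilde B\tilde x . \tag{4}$$

**Lemma 4.1** *The matrix $A$ is rational, positive and invertible, has Frobenius root $1/r$, and satisfies Theorem 3.1(i). The eigenvalues of $\tilde B^{-1}$ are $-\omega$, $-N$, $\lambda$ and $\bar\lambda$.*

**Proof.** In the coordinates $(\tilde x_1,\tilde x_J,\tilde x_L-\lambda^{-1}\Gamma\tilde x_J)$, the map $\tilde B$ is block triangular with diagonal blocks $-1/\omega$, $-1/N$ and $1/\lambda$. In the original coordinates,

$$\begin{aligned}\tilde B_{JJ}&=-I/N+O_*(\kappa\omega^{-2}),&\tilde B_{JL}&=O_*(\omega^{-1}),\\ \tilde B_{LJ}&=O_*(\kappa\omega^{-2}),&\tilde B_{LL}&=\lambda^{-1}+O_*(\kappa\omega^{-2}).\end{aligned} \tag{5}$$

By (4), $|B_{ij}-v_j/r|\le2\max_{h}|\tilde B_{hj}|$ for $j\ne0$. For a gate $j$ this is at most $3/N\le\varepsilon v_j/r$. In the other columns, including column 0, the difference is $O(1/\omega)$ while $v_j$ is bounded below. Finally, $Av=v/r$ by (4). ∎

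### 4.3 Myopic paths

For a stock $s$, put $k=v\cdot s$ and $y=\tilde s_L-\lambda^{-1}\Gamma\tilde s_J$. If $z$ is supported on $J$, the equation $s=Bx+z$ is equivalent to

$$\begin{gathered}\hat y=y+\lambda^{-1}\Gamma z,\qquad \tilde x_J=N(\Lambda\hat y-\tilde s_J+z),\qquad \tilde x_L=\lambda\hat y+\lambda^{-1}\Gamma\tilde x_J,\\ \tilde x_1=-\omega\tilde s_1,\qquad x_0=r(k-v\cdot z)-v^\circ\cdot\tilde x .\end{gathered} \tag{6}$$

**Lemma 4.2** *For each $s\in\mathbb R^n$ there is exactly one pair $x(s),z(s)$ such that $s=Bx+z$, $z$ is supported on $J$, and $x_j,z_j\ge0$, $x_jz_j=0$ for all $j\in J$. This pair is Lipschitz and positively homogeneous in $s$.*

**Proof.** By (6), $x_J=(B^{-1}s)_J+(NI+O(1))z$. The conditions say that $z=(z-x_J/N)^+$, and the right side is a contraction in $z$. ∎

Let $\mathcal T$ be the set of measurable functions $\theta$ on $[0,\infty)$ with $|\theta-(r-g)|\le\omega^{-1/2}$. The *myopic path* associated with $\theta\in\mathcal T$ solves

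$$\dot s=x(s)-c\,\mathbf e_1,\qquad c=\theta k/v_1 . \tag{7}$$

We use a fast time $\tau=\omega t$, a slow time $T=\kappa^2t$, and the scaled variables

$$\alpha=\frac{\omega}{gk},\qquad Y=\alpha e^{-\mathrm i\tau}y,\qquad \eta_j=\alpha\Big(\frac{x_j}{N}-z_j\Big)\ \ (j\in J),\qquad \theta_1=\frac{v_1\tilde x_1}{k}. \tag{8}$$

Thus $x_j=gk\nu\eta_j^+$ and $\alpha z_j=\eta_j^-$. The values of the cells are the coordinates of $Y$, and $|Y|$ is their largest modulus. An initial stock is *prepared* if $k>0$, $|Y|<1/8$, $0<\eta_j<\bar a$ for all $j$, and $|\theta_1-(r-g)|<\omega^{-1/2}$.

**Proposition 4.3** *There are a conic neighbourhood $\mathcal N$ of $s_*$ and a computable sequence of positive rational stocks $\bar s^{\,\ell}$ with neighbourhoods $\mathcal N_\ell$, all consisting of prepared stocks, with the following properties. For every $\theta\in\mathcal T$, the myopic path from any of these stocks is admissible and has $s>0$ and $|Y|<1/4$ at all times. Moreover:*

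*(i) from $\mathcal N$, we have $x>0$ at all times;*

*(ii) from $\mathcal N_\ell$, if $\mathcal M$ halts on $\ell$, then $x>0$ from some date on, and $z\neq0$ at a date larger than the number of instructions executed;*

*(iii) from $\mathcal N_\ell$, if $\mathcal M$ does not halt on $\ell$, then at every time some non-halting node has height at least 3.*

**Proof.** See Appendices A and B. ∎

## 5 Optimality

### 5.1 Price supports

For a Lipschitz path $p$ of present-value prices, define the rentals $q=-\dot p$ and the unit losses $w=Aq-p$. Let $P,Q,W$ be the sums of the components of $p,q,w$. Since $B\mathbf 1=\mathbf 1/r$, we have $-\dot P=Q=r(P+W)$.

Let $\mathcal P$ be the set of such paths with $P(0)=1$ that satisfy, almost everywhere,

$$\begin{gathered}q,w\ge0,\qquad W\le P/\omega,\qquad |p_i-Pv_i|\le\omega^{-3/4}Pv_i\ \text{ for all } i,\\ q_i\ge rPv_i/2\ \ (i\notin J),\qquad q_j/N+w_j\ge rPv_J/(4N)\ \ (j\in J).\end{gathered} \tag{9}$$

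These inequalities are linear in $(p,\dot p)$ and give $0\le q_i\le2r$. So $\mathcal P$ is convex, and compact for locally uniform convergence.

Fix an initial stock as in Proposition 4.3. Let $\mathcal P(\theta)$ consist of those $p\in\mathcal P$ for which $q\cdot z=w\cdot x=0$ almost everywhere along the myopic path of $\theta$.

**Proposition 5.1** *The convex set $\mathcal P(\theta)$ is nonempty for every $\theta\in\mathcal T$.*

**Proof.** See Appendix C. ∎

### 5.2 The optimal path is myopic

**Proposition 5.2** *From each initial stock in Proposition 4.3 there is exactly one optimal strategy, up to null sets. It is the myopic path of some $\theta\in\mathcal T$, and its consumption is a constant multiple of $(e^{\rho t}p_1)^{-1/\sigma}$ for some $p\in\mathcal P(\theta)$.*

**Proof.** For $p\in\mathcal P$ put $c^p=(e^{\rho t}p_1)^{-1/\sigma}$ and $I^p(t)=\int_t^\infty p_1c^p$. We have $p_1=Pv_1(1+O(\omega^{-3/4}))$ and $-\dot P/P=r+O(1/\omega)$. Since $\rho/\sigma+r(1-1/\sigma)=r-g$, the integral converges uniformly over $\mathcal P$, and

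$$p_1c^p/I^p=r-g+O(\omega^{-3/4}).$$

Along the myopic path of $\theta$ we have $p\cdot s=Pk(1+O(\omega^{-3/4}))$. Hence

$$\theta^\sharp:=\frac{v_1c^p\;p\cdot s}{k\,I^p}\in\mathcal T .$$

Give $\mathcal T$ the weak-star topology and consider the correspondence $(\theta,p)\mapsto\{\theta^\sharp\}\times\mathcal P(\theta)$ on $\mathcal T\times\mathcal P$. Equation (7) is Lipschitz in $s$ and affine in $\theta$. Therefore weak-star convergence of $\theta$ implies locally uniform convergence of $s,x,z$. Convergence in $\mathcal P$ implies weak-star convergence of $q,w$. It follows that the graph is closed.

By Glicksberg's theorem [11], a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Let $(\theta,p)$ be one.

Along any admissible path,

$$\frac{d}{dt}(p\cdot s)=-p_1c-q\cdot z-w\cdot x . \tag{10}$$

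Along the myopic path of $\theta$ the last two terms vanish, and $c=c^p\,p\cdot s/I^p$. So $p\cdot s/I^p$ is a positive constant $c_0$. Consequently

$$e^{-\rho t}u_\sigma'(c)=c_0^{-\sigma}p_1,\qquad \int_0^\infty p_1c=p(0)\cdot\bar s .$$

The utility of $c$ is finite. Indeed, for $\sigma\ne1$ its integrand is a multiple of $p_1c$. For $\sigma=1$ we have $\rho>0$, and $|\log c|$ grows at most linearly.

Let $(x^\dagger,c^\dagger)$ be any admissible strategy from $\bar s$. Concavity, (10) and $p\cdot s^\dagger\ge0$ give

$$c_0^{\sigma}\int_0^\infty e^{-\rho t}[u_\sigma(c^\dagger)-u_\sigma(c)]\le\int_0^\infty p_1(c^\dagger-c)\le-\int_0^\infty(q\cdot z^\dagger+w\cdot x^\dagger)\le0 .$$

Thus $(x,c)$ is optimal. Equality forces $c^\dagger=c$ and $q\cdot z^\dagger=w\cdot x^\dagger=0$. By (9), $z^\dagger$ is then supported on $J$, and $x_j^\dagger z_j^\dagger=0$ for $j\in J$. Hence $x^\dagger=x(s^\dagger)$. So $s^\dagger$ and $s$ solve the same Lipschitz equation and coincide. ∎

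### 5.3 Proof of Theorem 3.1

Part (i) is Lemma 4.1. Existence and uniqueness follow from Proposition 5.2.

In cases (ii) and (iii), Proposition 4.3 gives $x>0$ from some date $t_0$ on, with $t_0=0$ in case (ii). From then on $z=w=0$, so $\dot p=-A^{-1}p$. The eigenvalue $r$ of $A^{-1}$ is simple, and all the others have real part below $g<r$. Since $|p(t)|$ is at most a constant times $e^{-rt}$, the vector $p(t)$ is a multiple of $e^{-rt}v$.

Therefore $c=\bar ce^{gt}$. The identity $p\cdot s=\int_t^\infty p_1c$ gives $k=v_1c/(r-g)=c\,v\cdot s_*$. The difference $s-cs_*$ is thus orthogonal to $v$, and its image under $x\mapsto\tilde x$ solves the linear equation with matrix $\tilde B^{-1}$. The eigenvalues of this matrix have real part at most $\lambda_0<g$. Together with Proposition 4.3(ii), this proves (ii) and (iii).

In case (iv), Proposition 4.3 gives $|y|/k\ge100^{-7}g/\omega$ at all times, whereas $y=0$ at $s_*$. This proves the first inequality.

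Next, $dY/d\tau=O(1/\omega)$ by Lemma A.1. So on each $\tau$-interval of length 21 some amplifier is on throughout. By Lemma A.2(d), its base gate $j$ has $z_j>0$ on a subinterval of length $\pi/2$. There $q_j=0$, and (9) gives $W/P\ge rv_J/(4N)$. Since $-\dot P/P=r+rW/P$, we obtain $P(t)\le Ce^{-(r+\beta_1)t}$ with $\beta_1>0$ independent of the path. Proposition 5.2 now gives $\liminf t^{-1}\log c(t)\ge g+\beta_1/\sigma$. ∎

### 5.4 Interpretation

By Theorem 3.1(i), all processes use almost the same bundle of capital goods. In this sense the economy is almost a one-sector AK economy.

Each cell is a slowly damped investment cycle. A gate is a sector whose capital requirement responds to these cycles. While the cycles are small, the sector follows its requirement and the economy is linear. When a cycle is large, the sector would have to disinvest during the downswing. It stops producing instead, and its idle capacity feeds back on other cycles. This nonlinearity is enough to compute.

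The higher growth in (iv) comes from the identity $-\dot P/P=r+rW/P$. When a process is shut down at a strict loss, the own rate of return of the bundle $\mathbf 1$ exceeds the von Neumann rate, and consumption responds to this higher return. Thus the steady state formula for the growth rate can fail on open sets of initial stocks, even when the steady state is unique and locally stable.

## A Gates and switches

In Appendices A and B we follow a myopic path from a prepared stock, on the maximal interval where $k>0$, $|Y|<1/4$ and $|\eta_j|<2\bar a$ for all $j$. A prime denotes $d/d\tau$. For a switch $b$, put

$$\Delta_b=\kappa^{-1}\big[(\eta^-_{j_0}-\eta^-_{j_1})+\mathrm i(\eta^-_{j_0}-\eta^-_{j_2})\big].$$

**Lemma A.1** *We have $\dot k/k=g+O(\omega^{-1/2})$, $s=k(\mathbf 1+O(1/\omega))$, and $x_i\ge gk/2$ for $i\notin J$. Moreover,*

$$\frac{dY}{dT}=-\gamma Y+e^{-\mathrm i\tau}\sum_bG_b\Delta_b\mathbf e_b,\qquad \gamma(T)\in\Big[\frac1{400},\frac1{200}\Big], \tag{11}$$

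$$\eta_j'=f_j-\nu\eta_j^++O(\omega^{-1/2}),\qquad f_j=1+\operatorname{Re}(F_je^{\mathrm i\tau}). \tag{12}$$

*Here $F_j$ is linear in $Y$, $F_j'=O(1/\omega)$, and $\big||F_j|-|H_b|\big|\le1/50$ for each gate $j$ of $b$. In particular, $|F_j|\le\bar a/10$.*

**Proof.** We have $\dot k/k=r-\theta-r\,v\cdot z/k$, which gives the first claim. Next, $\theta_1'=\theta-(1+k'/k)\theta_1$. So $\theta_1-(r-g)$ and $\theta_1'$ are $O(\omega^{-1/2})$.

By (6), $x/k$ and $\alpha\tilde s$ are bounded, which gives the claim on $s$. By (7), $(\alpha\tilde s)'$ is bounded too. By (6) and the contraction in Lemma 4.2, $x/k$ and $\eta$ are Lipschitz functions of $\alpha\tilde s$ with constants $O(1)$. Their $\tau$-derivatives are therefore $O(1)$.

Since $\dot y=\lambda\hat y=\lambda y+\Gamma z$, equation (11) holds with $\gamma=(\dot k/k-\lambda_0)/\kappa^2$. Now (6) gives

$$\frac{\tilde x_L}{gk}=\mathrm ie^{\mathrm i\tau}Y+O(1/\omega),\qquad \frac{x_0}{gk}=1+\operatorname{Re}(F_0e^{\mathrm i\tau})+O(\omega^{-1/2}),$$

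where $F_0$ is $-(1+\mathrm i)v_L$ times the sum of the cells. Thus $|F_0|\le1/500$. The last remainder also has derivative $O(\omega^{-1/2})$. As $\tilde x_1>0$, the lower bound on $x_i$ follows.

Finally, (6) gives

$$\eta_j=\frac{x_0}{\nu gk}+\Lambda_j(\alpha\hat y)-\alpha\tilde s_j. \tag{13}$$

Differentiate, using

$$(\alpha\hat y)'=\mathrm ie^{\mathrm i\tau}Y+O(1/\omega),\qquad (\alpha\tilde s_j)'=\nu\eta_j^+-x_0/(gk)+O(1/\omega).$$

This gives (12), with $|F_j-\mathrm iH_b|\le2|F_0|+\kappa|U_b|$. Here $|U_b|\le3/4$, since a signal involves at most three cells. ∎

**Lemma A.2** *In fast time, the gates have the following properties.*

*(a) $|\eta_j|\le\bar a$. If $\chi\ge\eta_j^+/(2\bar a)$, then on every interval $I$*

$$\exp\Big(-\int_I\nu\chi\,d\tau\Big)\le5e^{-|I|/(4\bar a)}. \tag{14}$$

*(b) When a switch is off, its three gates have $\eta_j>0$, and so $\Delta_b=0$.*

*(c) In any interval of length $2\pi$, the measure of $\{|\eta_j|\le6\kappa\}$ is as small as we please, if $\kappa$ is small and then $\omega$ is large.*

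*(d) If a switch is on throughout $I$, then $I$ contains at least $|I|/7-2$ disjoint intervals of length $\pi/2$ on which $\eta_{j_0}\le-1$.*

*(e) There are $\tau_0$ and $C$, independent of $\omega$, such that if a switch is on at $\tau\ge\tau_0$, then for every $h>0$ the set $\{|\eta_{j_0}|\le h\}\cap[\tau,\tau+2\pi]$ has measure at most $Ch$.*

**Proof.** We drop the index $j$.

(a) Since $\nu\ge\bar a$, equation (12) gives $\eta\le\bar a$, and $\eta\le1$ for $\tau\ge1$. Integration by parts gives

$$\int_I\big(f+O(\omega^{-1/2})\big)\ge|I|/2-\bar a/5 .$$

Applied on intervals where $\eta<0$, this shows that $\eta\ge-\bar a$. It then gives $\int_I\nu\eta^+\ge|I|/2-3\bar a$, which implies (14).

(b) On the preceding interval of length $3\bar a$, cut off at time 0 if necessary, we have $\eta'\ge1/2-\nu\eta^+$. Use $\eta\ge-\bar a$, or $\eta(0)>0$ if the interval was cut off.

(c) On one period we may freeze $F$. For small $h_0$, the set $\{|f|<h_0\}$ has small measure, uniformly in $F$. Its complement consists of at most three intervals. Let $h\le h_0/(4\nu)$. On each of these intervals, $\eta$ can cross $[-h,h]$ in only one direction, with speed at least $h_0/2$. The total time spent in this band on the three intervals is therefore at most $12h/h_0$. Take $h=6\kappa$.

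(d) Here $|F|\ge20$. Arcs on which $\cos(\tau+\arg F)\le-1/2$ have length $2\pi/3+o(1)$ and recur with period $2\pi+o(1)$. On them $\eta'\le-8$. On each such arc after time 1, we have $\eta\le-1$ once time $1/4$ has elapsed.

(e) By the crossing argument in (c), it suffices to bound $|\eta|+|f|$ away from zero when $|F|\ge20$ and $\tau,\omega$ are large. Suppose this fails. By the Arzelà–Ascoli theorem, there is then a bounded solution on $\mathbb R$ of $\eta'=f-\nu\eta^+$, with $F$ constant and $|F|\ge20$, such that $\eta$ and $f$ have a common zero.

At the end $\tau_1$ of a negative arc of $f$, the argument of (d) gives $\eta\le-1$. Since $\eta$ is bounded and $f$ has mean 1, $\eta$ has a last zero before $\tau_1$. Hence $\eta(\tau_1)\ge-\int_0^{2\pi}f^-$. The next positive arc has integral $2\pi+\int_0^{2\pi}f^-$. So $\eta$ reaches zero strictly inside that arc and is positive at its end. There is no common zero, a contradiction. ∎

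The *internal state* of a switch is

$$\Sigma_b=\alpha\kappa^{-1}\big[(s_{j_1}-s_{j_0})+\mathrm i(s_{j_2}-s_{j_0})\big].$$

For its signal $U$, write $u=e^{\mathrm i\tau}U(Y)$ and $\hat u=U(\alpha\hat y)$. By (13), the differences $\eta_{j_1}-\eta_{j_0}$ and $\eta_{j_2}-\eta_{j_0}$ are the real and imaginary parts of $\kappa(\hat u-\Sigma_b)$.

Let $\chi_0$ be the indicator of $\eta_{j_0}>0$. For $h=1,2$ put $\chi_h=(\eta_{j_h}^+-\eta_{j_0}^+)/(\eta_{j_h}-\eta_{j_0})$, with value $\chi_0$ if the denominator vanishes. Let $\chi$ multiply real parts by $\chi_1$ and imaginary parts by $\chi_2$. Then

$$\Sigma_b'=\nu\chi(\hat u-\Sigma_b)-\frac{k'}{k}\Sigma_b,\qquad \Delta_b=(1-\chi)(\hat u-\Sigma_b). \tag{15}$$

Each of $\chi_0,\chi_1,\chi_2$ lies between $\eta_{j_0}^+/(2\bar a)$ and 1, and so satisfies (14). If $|\eta_{j_0}|>\kappa|\hat u-\Sigma_b|$, then $\chi=\chi_0$.

A signal $U$ is a *loop* on an interval if every switch whose target occurs in $U$ either has signal $U$ or is off throughout. In that case, with sums over the switches with signal $U$,

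$$\frac{dU}{dT}=-\gamma U+e^{-\mathrm i\tau}\sum G_b\Delta_b,\qquad \hat u=u+\frac{\kappa^2}{\lambda}\sum G_b\Delta_b . \tag{16}$$

Let $S_U$ be the largest absolute value of a real or imaginary part of the internal states of these switches, and put $\langle U\rangle=\max(|U|,S_U/2)$. A loop is *regular* from any time at which $S_U\le2|U|$ onward. It is *idle* if all its switches are off.

**Lemma A.3** *Let $U$ be a loop on a slow interval containing $[T,T+d]$. Let $\underline G$ and $\overline G$ be the extreme values of $\sum G_b\mu_b$, where $\mu_b=0$ if $b$ is off throughout $[T,T+d]$, $\mu_b\in[0.01,6]$ if it is on throughout, and $\mu_b\in[0,6]$ otherwise.*

*(i) $\langle U\rangle(T+d)\le2e^{(\overline G-0.001)d}\langle U\rangle(T)$.*

*(ii) If $U$ is regular at $T$, then $S_U\le3|U|$ and*

$$\tfrac12e^{(\underline G-0.006)d}|U(T)|\le|U(T+d)|\le2e^{(\overline G-0.001)d}|U(T)| .$$

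*(iii) If $U$ is idle on $[T,T+d]$ and $d\ge1$, then $S_U\le\frac32|U|+e^{-200d}$ at $T+d$.*

**Proof.** By (15), each real component of $\Sigma_b$ is a combination of its initial value and of past values of the same component of $\hat u$. The weights are nonnegative, with sum at most one. By (14), the total weight lying more than $\tau$ units in the past is at most $5e^{-\tau/(4\bar a)}$. We call this the *averaging property*. It gives (iii), because there $\hat u=u$, $U'=O(|U|/\omega)$, and $\Sigma_b=O(1)$ initially.

In general, (15) and (16) give $|\hat u-u|+|U'|=O(\langle U\rangle/\omega)$. Suppose that $S_U\le2|U|$ at some time. If $U=0$ at that time, then $U$ and $S_U$ remain zero. Otherwise, as long as $S_U\le3|U|$, the averaging property gives $S_U\le(2+o(1))|U|$. Hence $S_U\le3|U|$ persists, and $|\hat u-\Sigma_b|\le6|U|$. Put $\mu_b(T)=\operatorname{Re}(\Delta_b/u)$. Then $|\mu_b|\le6$ and

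$$\frac{d}{dT}\log|U|=-\gamma+\sum G_b\mu_b(T). \tag{17}$$

Outside the band $\{|\eta_{j_0}|\le6\kappa\}$ we have $\chi=\chi_0$. Replacing $\chi$ by $\chi_0$ in the first equation of (15) therefore causes an error of at most $6\nu|U|$, supported on the band. Fix any $h>0$. By variation of constants, (14) and Lemma A.2(c), we get $|\Sigma_b|\le(1+h)|U|$ after a bounded fast time, provided $\kappa$ is small and $\omega$ is large. Then, outside the band,

$$\mu_b=(1-\chi_0)\big(1-\operatorname{Re}(\Sigma_b/u)\big)+O(1/\omega)\ge-2h .$$

On an interval supplied by Lemma A.2(d), $\Sigma_b/u$ is a constant multiple of $e^{-\mathrm i\tau}$, up to $O(1/\omega)$. The fast-time integral of $\mu_b$ over such an interval is at least

$$\pi/2-\sqrt2(1+h)-o(1)>0.14 .$$

Thus $\int_T^{T+d}\mu_b$ is nonnegative up to an arbitrarily small multiple of $1+d$. When $b$ is on, it is at least $0.01d$ up to the same error. Choose the parameters so that the total error in the integral of (17) is at most $0.001(1+d)$. This proves (ii), even with $e^{\pm0.001}$ in place of $2^{\pm1}$.

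While $S_U>2|U|$, we have $|\hat u|\le0.6S_U$. So $S_U$ is nonincreasing, and by the averaging property it shrinks by a factor $0.7$ in a fixed fast time. This decay dominates any fixed slow rate, up to a factor $1+o(1)$. From the first time at which $S_U\le2|U|$, apply the sharper form of (ii) together with $\langle U\rangle\le\frac32|U|$. This gives (i). ∎

Lemma A.3 controls growth rates only roughly. The next lemma shows that two amplifiers of one node nevertheless preserve a large ratio, however long they run. This is what allows a counter to be read from signals that tend to zero.

**Lemma A.4** *Fix $T_*\ge1$. There is $K_0\ge1$, depending on $A$ and $T_*$ but not on the path, with the following property. Let $U_1,U_2$ be the signals of the two amplifiers of one node. Suppose that all other switches with these targets are off on $[T_1,T_2]$, and that the two amplifiers are on from $T_1+T_*$ to $T_2$. If at $T_1$*

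$$U_1\ne0,\qquad S_{U_1}\le2|U_1|,\qquad \langle U_2\rangle\le h|U_1|,\qquad h\le1/K_0,$$

*then $\langle U_2\rangle\le K_0h|U_1|$ on $[T_1,T_2]$.*

**Proof.** In this proof the constants $C$ may depend on $\omega$. Let $\Sigma_1,\Sigma_2$ be the internal states of the amplifiers, and put

$$\Phi=u_2/u_1,\qquad \Psi=(\Sigma_2-\Phi\Sigma_1)/u_1,\qquad D=|\Phi|+|\Psi| .$$

We work as long as $D\le1$. The two amplifiers share their base gate. So outside a set $\mathcal B=\{|\eta_{j_0}|\le C|U_1|\}$ both have $\chi=\chi_0$. There, both pairs $(u,\Sigma)$ solve the same complex-linear system

$$u'=\Big(\frac\lambda\omega-\frac{k'}k\Big)u+\Omega\,(u-\Sigma),\qquad \Sigma'=\nu\chi_0(u-\Sigma)-\frac{k'}k\Sigma,\qquad \Omega=\frac{(1-\chi_0)\kappa^2}{\omega(1-\kappa^2/\lambda)} .$$

Since $U_1$ is regular, it follows that outside $\mathcal B$

$$\Phi'=-\Omega\Psi,\qquad \Psi'=-(\nu\chi_0+\mathrm i+O(1/\omega))\Psi .$$

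On $\mathcal B$, equations (15) and (16) give $|\Phi'|+|\Psi'|\le CD$. By variation of constants and (14), both $|\Psi|$ and $\int|\Psi|\,d\tau$ are at most $Ch+C\int_{\mathcal B}D\,d\tau$, where the integrals run up to the current time. The same bound then holds for $D$. Gronwall's lemma gives $D\le Che^{C|\mathcal B|}$.

It remains to bound $|\mathcal B|$. The part before $T_1+T_*$ has fast length at most $\omega T_*/\kappa^2$. After that time, Lemma A.3(ii) gives $|U_1(T)|\le e^{-(T_2-T)/250}$. By Lemma A.2(e), each period contributes at most $C\sup|U_1|$ to $|\mathcal B|$. These contributions are dominated by a geometric series. So $|\mathcal B|\le C$, independently of $T_2$.

Hence $D\le Ch$, and for small $h$ the condition $D\le1$ persists. The averaging property bounds the other internal states that enter $\langle U_2\rangle$ by $Ch|U_1|$. ∎

## B Proof of Proposition 4.3

By Lemmas A.1 and A.2(a), the path stays in the region of Appendix A, and is admissible with $s>0$, as long as $|Y|\le1/8$. The arguments below give this bound at all times. When all switches are off, $x>0$ by Lemmas A.1 and A.2(b).

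At $s_*$, only the first component of $\tilde s$ is nonzero, and it equals $-1/(\omega+g)$. So $Y=0$, $\theta_1=r-g+O(1/\omega)$ and $\eta_j=1/\nu+o(1)$. Thus $s_*$ is prepared. From nearby stocks all switches are off, and by (11) they remain off. This proves (i).

### B.1 The initial stocks

Let $T_*\ge400$ be a large absolute constant, as required in Steps 2 and 6 below. Take $K_0$ from Lemma A.4, then an integer $K\ge8\cdot10^4K_0e^{6T_*}$, and then a sufficiently small rational $\varepsilon_1>0$. Let $\xi_0,\xi_1,\dots$ be the nodes visited by the machine on input $\ell$, so that $\xi_m$ has phase $m$. Define $Y^\ell$ by

$$X_{\xi_0}=100^{-4},\qquad R=\frac{\varepsilon_1}{(\ell+1)^2},\qquad E=KR,\qquad M_1=\ell E,$$

with $X_\xi=R$ for nodes of phases 1 and 2, and all other cells zero.

Fix a rational $g_0\in[g,2g]$. Define $\bar s^{\,\ell}$ by $k=1$, $\tilde s_J=0$, $\tilde s_L=g_0Y^\ell/\omega$, and a fixed rational $\tilde s_1$ for which $|\theta_1-(r-g)|<\omega^{-1/2}$. This stock is positive, rational and computable from $\ell$. With $z=0$, formula (13) gives $0<1/(2\nu)-\kappa\le\eta_j<\bar a$. So $z=0$ is the solution in Lemma 4.2, and the stock is prepared. All its internal states vanish.

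Write $R_0=|R(0)|$. Let $\mathcal N_\ell$ be a neighbourhood of $\bar s^{\,\ell}$, consisting of prepared stocks, on which:

- $0<R_0<3\varepsilon_1/(\ell+1)^2$, and $\xi_0$ has height in $(5.5,7)$;
- the linear relations defining the other cells hold with error at most $R_0^4|R|$;
- all internal states have modulus at most $R_0^4|R|$.

### B.2 The stages

Put $T_0=0$. Let $T_{m+1}$ be the first slow time after $T_m$ at which a node other than $\xi_{m-1},\xi_m$ reaches height 0. *Stage $m$* is the interval $[T_m,T_{m+1}]$, and its *quiet part* is $[T_m+T_*,T_{m+1}]$. Put $R_m=|R(T_m)|$. We prove by induction that, if $\xi_m$ is not halting, the following hold.

- **(S1)** The quiet part has finite length $d_m\ge\frac1{13}\log(1/R_m)$. On it, $\xi_m$ has height in $[5,8]$ and the switches of all other nodes are off.
- **(S2)** At $T_{m+1}$, the signal of each assignment of $\xi_m$ satisfies $\langle U\rangle\le R_m^5|R|$.
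- **(S3)** At $T_{m+1}$, the node $\xi_{m+1}$ has height 0 and its cell is regular. The cell $X$ of the other successor of $\xi_m$, if there is one, satisfies $\langle X\rangle\le\frac12100^{-12}e^{-6T_*}$.
- **(S4)** At $T_{m+1}$, each signal of $\xi_{m+1}$ other than $X_{\xi_m}$ and $X_{\xi_{m+1}}$ satisfies $S_U\le\frac32|U|+R_0^4|R|$.

The initial conditions replace these statements for stages with negative index. We use repeatedly that $R_m\le2^{-m}R_0$, which follows from (11) and $T_*\ge400$.

*Step 1: loops.* In stage $m$, all switches are off except possibly those of $\xi_{m-1}$ and $\xi_m$. These act on control cells of phases $m-2,\dots,m+1$ only through the target itself as signal. They load the cells of phases $m+2$ and $m+3$, with at most one switch per cell. The six phases are distinct.

Memory is changed only by nodes of phases 0 and 2. The cells $M_a^*$, which are read in phase 3, are changed only in phase 0. Hence all signals of $\xi_{m-1}$ and $\xi_m$ are loops in stage $m$. By (11), a cell on which no switch acts keeps a constant ratio to $R$.

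*Step 2: the handover.* We apply Lemma A.3(ii) to the regular cells $X_{\xi_{m-1}}$ and $X_{\xi_m}$. Above height 7 the limiter is on and $\overline G\le12-100$, so neither node exceeds height 8. Between heights 3 and 6, the sustainer is on and the limiter is off. If no assignment acts on the cell, then $\underline G\ge0.01$ in this range. In that case a node that has reached height 4 rises to 5.5 in bounded time, and thereafter stays above 5.

For $m\ge1$, the node $\xi_{m-1}$ stays above height 5 until $\xi_m$ first reaches height 4. During that time its amplifier is on, so $\xi_m$ reaches height 4 in bounded time. The node $\xi_m$ then stays above 3, rises to 5.5, and stays above 5. Its assignments are now on, so $\overline G\le6-100$ for $X_{\xi_{m-1}}$. Thus $\xi_{m-1}$ falls below height $-2$ and remains there.

All these times are bounded by absolute constants, and we take $T_*$ larger than their sum. At every moment, one of the two nodes has height at least 3.

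*Step 3: the contents of the cells.* By (S2) and Lemma A.3(i), an assignment of an earlier node $\xi_i$ satisfies $|U|\le R_i^4|R|$ from $T_{i+1}$ until the next handover has switched it off. Together with the initial error, these errors sum to at most $3R_0^4\le1/K$, in units of $|R|$.

Memory is updated only by copying and by adding multiples of $E$. Thus every cell that has been assigned a counter value $n_a$ differs from $n_aE$ by at most $|R|/K$. Counter values are at most $\ell+m+1$ in absolute value. For small $\varepsilon_1$, uniformly in $\ell$ and $m$,

$$2K(\ell+m+2)R_m\le R_m^{1/2}/10 .$$

So all stored and loaded values have modulus at most $R_m^{1/2}/10$.

Now consider the assignments of $\xi_m$, other than $X_{\xi_{m-1}}:=0$. Only negative gains act on their signals. By (S4) and Lemma A.3(i), each signal stays below $2|U(T_m)|+R_0^4R_m$ in modulus.

The rejected successor of $\xi_{m-1}$ is amplified for a time of at most $T_*$. By (S3), its height stays at most $-2$. In the following stage it is assigned the value 0, and its height then stays at most $-1$.

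Consequently the memory cells remain small, and all nodes other than $\xi_{m-1}$, $\xi_m$ and the successors of $\xi_m$ have height at most $-1$. Only a successor of $\xi_m$ can end the stage.

*Step 4: the next node.* The successors of $\xi_m$ were loaded in stage $m-2$. By Step 3 and (S4), their cells satisfy $\langle X\rangle\le R_m^{1/2}$ at $T_m$. By Lemma A.3(i), reaching height 0 takes a time of at least $\frac1{12}\log(1/R_m)$, minus an absolute constant. For small $\varepsilon_1$ this gives the lower bound in (S1).

At $T_m$ we have $|X_{\xi_{m+1}}|\ge|R|/2$, so this cell is regular by (S4). It grows exponentially in the quiet part. Hence $T_{m+1}$ is finite.

Suppose there are two successors. One cell is within $R_0^4|R|$ of $R$. The other is within $|R|/K$ of $n_aE$, where $n_a$ is the value of the tested counter. Whether $n_a=0$ or $|n_a|\ge1$, the cell $X$ of the rejected successor satisfies

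$$\langle X\rangle\le\frac4K\,|X_{\xi_{m+1}}|\qquad\text{at }T_m .$$

Lemma A.4 and the choice of $K$ now give (S3).

*Step 5: accuracy.* In the quiet part, the assignments of $\xi_m$ are on and have $\overline G=-100$. At $T_{m+1}$ we have $|R|\ge R_me^{-(T_*+d_m)/200}$. Lemma A.3(i) therefore gives

$$\langle U\rangle/|R|\le CR_m^{-1}e^{-99d_m}\le CR_m^{99/13-1}\le R_m^5 .$$

This is (S2). By the list of targets in Step 1, the signals named in (S4) are idle in the quiet part. Lemma A.3(iii) and the same computation give (S4). The induction is complete, and Step 2 proves (iii).

*Step 6: halting.* Let $\xi_m$ be the halting node. It has no successor and no sustainer. Steps 1 and 3 apply as before, and the limiters keep all heights at most 8.

As long as $\xi_{m-1}$ has height at least 1, its amplifier drives $\xi_m$ up to height 5.5 and keeps it above 5. The assignment $X_{\xi_{m-1}}:=0$ is then on. So $\xi_{m-1}$ falls to height 1 in bounded time.

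Its sustainer is off below height 2. By Lemma A.3(ii) with $\overline G\le0$, it never returns to height 2, and its cell decays exponentially. We take $T_*$ large enough that its switches are off from $T_m+T_*$ on.

After that time only negative gains act. No further node reaches height 0, and $Y\to0$. Eventually all switches are off, so $x>0$. Finally, by Lemma A.2(d), capital is idle during the quiet part of stage $m-1$, at dates $t\ge T\ge400m$. This proves (ii). ∎

## C Proof of Proposition 5.1

Fix a myopic path and a horizon $t_1$. Given $p$ at time $t$, determine $q$ and $w$ from $Aq=p+w$ by requiring that $q_j=0$ on the gates with $\eta_j(t)\le0$, and that $w_i=0$ for all other goods. This system has a unique solution, because $(B^{-1})_{JJ}=-NI+O(1)$. By construction $q\cdot z=w\cdot x=0$. Solve the resulting linear equation $\dot p=-q$ backward from $p(t_1)=v$.

For $i\ne0$ put $\psi_i=p_i-Pv_i$ and $\phi_i=q_i-Qv_i$. Transposing (4) gives

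$$\tilde B^T\phi=\psi+w-Wv^\circ,\qquad \dot\psi=-\phi .$$

For $j\in J$ put $\zeta_j=r/N-\psi_j/(Pv_J)$. By (5), the rows of this system read

$$q_j/N+w_j=Pv_J\zeta_j+\mathcal E_j,\qquad \mathcal E_j=Wv_J(1+r/N)+O_*(\kappa\omega^{-2})(|\phi_J|+|\phi_L|), \tag{18}$$

$$\phi_L=(\bar\lambda+O_*(\kappa))\psi_L+O_*(\omega|W|+|\phi_J|),\qquad \phi_1=-\omega(\psi_1-Wv_1). \tag{19}$$

Here $|\cdot|$ is the Euclidean norm. Put $C_1=60r\bar a$. Let $C_2$ be a constant independent of $\nu,\kappa,\omega$, to be fixed in Step 3. We show that the inequalities

$$P>0,\qquad \frac{r}{2N}\le\zeta_j\le\frac{C_1}{\omega},\qquad |\psi_L|\le C_2Pv_J \tag{20}$$

hold on $[0,t_1]$. They hold strictly at $t_1$. It therefore suffices to assume them on $[t,t_1]$ and improve them there.

*Step 1: signs.* Let $D=\max_j|q_j/N+w_j|$. Since $q_j$ or $w_j$ vanishes for each $j$, we have $|W|\le|J|D$ and $|\phi_J|=O_*(ND+Pv_J)$. Equations (18) and (19) then give

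$$|\mathcal E_j|\le\big(O_*(\kappa C_2)+o(1)\big)Pv_J/\omega+o(1)D .$$

Take $\kappa$ small in terms of $\nu$ and $C_2$, and then $\omega$ large. We obtain $D\le2C_1Pv_J/\omega$ and $|\mathcal E_j|\le rPv_J/(8N)$. Hence

$$q_j,w_j\ge0,\qquad q_j/N+w_j\ge rPv_J/(4N),\qquad 0\le W=O_*(Pv_J/\omega).$$

In particular, $-\dot P\ge rP$.

*Step 2: the gates.* Let $\chi_j$ now denote the indicator of $\eta_j>0$. By (18), $q_j=N\chi_j(Pv_J\zeta_j+\mathcal E_j)$. Differentiating the definition of $\zeta_j$ gives

$$-\dot\zeta_j+N\chi_j\zeta_j=\frac QP\Big(1+\frac rN-\zeta_j\Big)-\frac{N\chi_j\mathcal E_j}{Pv_J}\in\Big[\frac{3r}4,\frac{5r}4\Big].$$

Since $\zeta_j(t_1)=r/N$, comparison gives $\zeta_j\ge3r/(4N)$. Since $N\,dt=\nu\,d\tau$, inequality (14) gives

$$\zeta_j\le r/N+25r\bar a/\omega\le C_1/(2\omega).$$

*Step 3: the cells.* Put $g_1=(g+r)/2$. For small $\kappa$, equation (19) gives

$$-\frac{d}{dt}|\psi_L|\le g_1|\psi_L|+O_*\Big(Pv_J+\sum_jq_j\Big).$$

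We have $P(t')\le P(t)e^{-r(t'-t)}$ for $t'\ge t$. Also $q_j=-\dot p_j$ and $0\le p_j\le2Pv_J$. Integration by parts yields

$$\int_t^{t_1}e^{g_1(t'-t)}q_j\,dt'\le p_j(t)+g_1\int_t^{t_1}e^{g_1(t'-t)}p_j\,dt'=O_*(P(t)v_J).$$

Therefore $|\psi_L|\le C_3Pv_J$, with $C_3$ independent of $\nu,\kappa,\omega$ and $C_2$. Taking $C_2=2C_3$ completes the proof of (20).

*Step 4: the remaining goods.* By Step 1, $\phi_J=O(P/\omega)$ and $W=O(P/\omega^2)$. The second equation in (19) is stable backward in time. It gives $\psi_1=O(P/\omega^2)$ and $\phi_1=O(P/\omega)$. The first equation gives

$$|\phi_L|\le2\omega C_2Pv_J+O(P/\omega)=2C_2\Theta rP/\nu+O(P/\omega).$$

We choose $\nu\ge8C_2\Theta/v_L$. This is consistent with the order of choice, because $C_2$ does not depend on $\nu,\kappa,\omega$. Then $|\phi_L|\le rPv_L/2$.

Since $q_0=Qv_0-\sum_{i\ne0}\phi_i$, we get $q_i\ge rPv_i/2$ for every $i\notin J$. The bounds on $\psi$ and $\zeta$ give $p_i=Pv_i(1+O(1/\omega))$ for every $i$. Thus (9) holds on $[0,t_1]$.

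Normalize so that $P(0)=1$ and let $t_1\to\infty$. Along a subsequence, $p$ converges locally uniformly, and $q,w$ converge weak-star on bounded intervals. The inequalities (9) and the equations $q\cdot z=w\cdot x=0$ pass to the limit, which therefore belongs to $\mathcal P(\theta)$. ∎
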